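# Omniscience in Reflective Grounded Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ford's reflective grounded arithmetic (RGA), truth coincides with provability and is recursively enumerable. RGA cannot in general infer that a universal statement has a truth value from the fact that all its instances do. This paper determines the strength and the semantic cost of that inference, called *omniscience*. RGA with omniscience proves exactly the arithmetical theorems of Peano arithmetic with transfinite induction below $\varphi_\omega0$, among them the consistency of RGA. Adding all first-order sequents valid in strong Kleene logic yields no further arithmetical theorem. Among the omniscient extensions whose closed theorems coincide with their own grounded truths there is a least one, and its truth set is complete at level $\omega^\omega$ of the hyperarithmetical hierarchy. The $\Pi_2$ theorems are available without this cost: RGA with least-fixed-point induction proves exactly the same ones and keeps truth recursively enumerable. Adding omniscience to that system raises the ordinal to $\varphi_{\varphi_\omega0}0$. Over RGA with transfinite induction below an $\varepsilon$-number $\rho\le\Gamma_0$, omniscience gives the ordinal $\varphi_\rho0$, and it is $\Pi_2$-conservative exactly when $\rho=\Gamma_0$.

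## 1 Introduction

A logic with truth-value gaps must say when classical reasoning is allowed. The usual answer is that it is allowed for *decided* statements, those known to be true or false. Decidedness passes through negation and disjunction. Whether it passes through the universal quantifier depends on what the quantifier means. In Kripke's theory of truth [15] it does, and the truth set is $\Pi^1_1$-complete. In Ford's RGA [9] it does not: a universal is true only when it has a proof, and the truth set is recursively enumerable (r.e.).

This paper studies the missing inference. Writing $a\,\mathsf B$ for $a\lor\neg a$, it is the entailment

$$\forall x.(b\,\mathsf B)\ \vdash\ (\forall x.b)\,\mathsf B, \tag{O}$$

a form of the limited principle of omniscience. Over Heyting arithmetic even full excluded middle proves no new $\Pi_2$ sentence. Over RGA the effect is large, because recursive definitions may pass through the quantifier and induction may iterate (O) along them.

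The results cover three kinds of *base system* $G$: RGA itself, its extension $\mathrm{RGA}^\mu$ by least-fixed-point induction, and its extensions $\mathrm{RGA}[\rho]$ by transfinite induction below an $\varepsilon$-number $\rho\le\Gamma_0$. The system $G^{\mathrm o}$ adds (O) to $G$, and $G^{\mathrm k}$ adds every first-order sequent valid in strong Kleene logic. A consistent system is *self-grounded* when its closed theorems are exactly the truths of its own reflective semantics. A *completion* of $G^{\mathrm o}$ is a self-grounded system containing it.

| $G$ | $\Pi_2$ theorems of $G$ | arithmetical theorems of $G^{\mathrm o}$ and $G^{\mathrm k}$ | truth set of the least completion |
|---|---|---|---|
| $\mathrm{RGA}$ | at most $\varepsilon_0$ | $\varphi_\omega0$ | $\Sigma^0_{\omega^\omega}$-complete |
| $\mathrm{RGA}^\mu$ | $\varphi_\omega0$ | $\varphi_{\varphi_\omega0}0$ | $\Sigma^0_{\varphi_\omega0}$-complete |
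| $\mathrm{RGA}[\rho]$ | $\rho$ | $\varphi_\rho0$ | $\Sigma^0_\rho$-complete |

An ordinal $\alpha$ in the middle columns stands for $\mathrm{PA}+\mathrm{TI}({<}\alpha)$. The main results are these:

- **Exact strength.** The single scheme (O) gives all the arithmetical theorems that strong Kleene first-order logic can give. Over RGA they are those of partial Kripke–Feferman truth (Theorem 5.6).
- **The least completion.** Truth and provability can be realigned after adding (O), and there is a least way to do it. Its complexity is the one in the table, and every completion is at least as hard (Theorems 6.1 and 6.2).
- **The same termination theorems with computable truth.** Every base system is self-grounded, with an r.e. truth set. One of them, $\mathrm{RGA}^\mu$, has exactly the $\Pi_2$ theorems of $\mathrm{RGA}^{\mathrm k}$ (Theorem 4.5 and Corollary 5.7).
- **Consistency and the threshold $\Gamma_0$.** Both $\mathrm{RGA}^{\mathrm o}$ and $\mathrm{RGA}^\mu$ prove RGA consistent. Among the base systems, omniscience is $\Pi_2$-conservative only over $\mathrm{RGA}[\Gamma_0]$ (Corollary 5.8).

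**Relation to other papers.** The conclusion of [9] proposes the study of semantic completions and omniscience principles, and it asks two questions addressed here. One is whether an $\omega$-sound extension can prove RGA's consistency by an internal argument. Two extensions by general reasoning principles do so. The other is whether soundness and completeness for the reflective semantics hold generically for extensions. Completeness does and soundness does not. The proofs below are conventional and have not been machine-checked.

Section 2 gives the background and Section 3 defines the systems. Section 4 proves soundness with ordinal bounds, Section 5 determines deductive strength, and Section 6 constructs the least completions. Section 7 discusses related work and Section 8 concludes.

## 2 Background

### 2.1 Terms and Rules

RGA's terms are

$$x\mid\bot\mid0\mid\mathbf Sa\mid a=b\mid\neg a\mid a\lor b\mid\lambda x.b\mid a\,b\mid\mathcal R\mid\mathcal A .$$

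Formulas are terms, with the numerals $\bar1$ and $0$ as truth values. The type check $a\,\mathsf N$ abbreviates $a=a$. The quantifiers are $\forall x.b\equiv\mathcal A(\lambda x.b)$ and $\exists x.b\equiv\neg\forall x.\neg b$. Also $a\land b\equiv\neg(\neg a\lor\neg b)$ and $a\to b\equiv\neg a\lor b$. All terms here are well-formed. This loses nothing, since ill-formed hypotheses can be deleted from derivations [9, Appendix B].

The *head steps* are $(\lambda x.b)u\leadsto b[u/x]$, $\ \mathcal Rgh\,0\leadsto g$ and $\mathcal Rgh(\mathbf S\bar n)\leadsto h\,\bar n\,(\mathcal Rgh\,\bar n)$, with any further arguments appended to both sides.

Judgments have the form $\Gamma\vdash c$ with $\Gamma$ finite. The structural rules are hypothesis, weakening, cut, and substitution of any term for a free variable. The *local rules* keep the context fixed and are written with $\Rightarrow$:

- $a\Leftrightarrow a=\bar1$; $\ \neg a\Leftrightarrow a=0$; $\ a\Leftrightarrow\neg\neg a$; $\ a,\neg a\Rightarrow c$; $\ \bot\,\mathsf N\Rightarrow c$.
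- $a\Rightarrow a\lor b$; $\ b\Rightarrow a\lor b$; $\ \neg a,\neg b\Leftrightarrow\neg(a\lor b)$.
- Symmetry of $=$ and $\ne$; $\ a\,\mathsf N,b\,\mathsf N\Rightarrow(a=b)\,\mathsf B\Rightarrow a\,\mathsf N\land b\,\mathsf N$.
- *Substitutivity:* $a=b,\ p[a]\Rightarrow p[b]$.
- $\Rightarrow0\,\mathsf N$; $\ a\,\mathsf N\Leftrightarrow(\mathbf Sa)\,\mathsf N$; $\ a\,\mathsf N\Rightarrow\mathbf Sa\ne0$; $\ \mathbf Sa=\mathbf Sb\Rightarrow a=b$; $\ a\ne b\Leftrightarrow\mathbf Sa\ne\mathbf Sb$.
- *Conversion,* for $c\leadsto c'$: $\ c\Leftrightarrow c'$; $\ \neg c\Rightarrow\neg c'$; $\ c'\,\mathsf N\Rightarrow c=c'$.
- *Unfolding:* $m\,\mathsf N,\ (h\,m\,(\mathcal Rghm))\,\mathsf N\Rightarrow\mathcal Rgh(\mathbf Sm)=h\,m\,(\mathcal Rghm)$.
- $\mathcal Af,\ a\,\mathsf N\Rightarrow fa$; $\ \neg(fa),\ a\,\mathsf N\Rightarrow\neg\mathcal Af$.

Four rules discharge hypotheses, with the usual eigenvariable conditions:

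- Case analysis on a disjunction.
- From $\Gamma,x\,\mathsf N\vdash fx$ infer $\Gamma\vdash\mathcal Af$.
- From $\Gamma\vdash\neg\mathcal Af$ and $\Gamma,x\,\mathsf N,\neg(fx)\vdash c$ infer $\Gamma\vdash c$.
- *Induction:* from $\Gamma\vdash c(0)$, $\ \Gamma,x\,\mathsf N,c(x)\vdash c(\mathbf Sx)$ and $\Gamma\vdash a\,\mathsf N$ infer $\Gamma\vdash c(a)$.

Transitivity of equality, modus ponens, and the usual rules for $\land$, $\forall$ and $\exists$ at typed instances are derived rules. Refutations also travel backward along head steps, so decidedness is invariant under conversion. Decidedness propagates through $\neg$ and $\lor$, and a decided hypothesis can be discharged [9, §7]. Self-application gives a term $\mathit{fix}(f)$ with $\mathit{fix}(f)\leadsto f\,\mathit{fix}(f)$.

### 2.2 Evaluation

The following *clauses* evaluate closed terms. The list $\vec u$ may be empty.

| conclusion | premises |
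|---|---|
| $0\Downarrow0$ | none |
| $\mathbf Sa\Downarrow n+1$ | $a\Downarrow n$ |
| $a=b\Downarrow1$ if $m=n$, and $a=b\Downarrow0$ otherwise | $a\Downarrow m$, $\ b\Downarrow n$ |
| $\neg a\Downarrow1-i$, for $i\le1$ | $a\Downarrow i$ |
| $a\lor b\Downarrow1$ | either $a\Downarrow1$ or $b\Downarrow1$ |
| $a\lor b\Downarrow0$ | $a\Downarrow0$, $\ b\Downarrow0$ |
| $(\lambda x.b)\,a\,\vec u\Downarrow r$ | $b[a/x]\,\vec u\Downarrow r$ |
| $\mathcal Rghm\,\vec u\Downarrow r$ | $m\Downarrow0$, $\ g\,\vec u\Downarrow r$ |
| $\mathcal Rghm\,\vec u\Downarrow r$ | $m\Downarrow n+1$, $\ h\,\bar n\,(\mathcal Rgh\,\bar n)\,\vec u\Downarrow r$ |
| $\mathcal Af\Downarrow1$ | $f\bar n\Downarrow1$ for every $n$ |
| $\mathcal Af\Downarrow0$ | $f\bar n\Downarrow0$ for some $n$ |

The least relation closed under them is *$\omega$-evaluation*. A term with value 1 is *$\omega$-true*.

Ford uses a separate judgment for head shapes, and the two presentations assign the same values. In one direction, induction on his derivations shows that if $t$ head-evaluates to $w$, every value of $w\,\vec u$ above is a value of $t\,\vec u$. In the other, his clauses give a redex each value and head shape of its contractum. This persists under appending arguments, because his application clauses inspect the function only through its head shape. The same argument applies to the reflective quantifier clauses of Section 3.3.

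### 2.3 Ordinals and Classical Theories

*Arithmetical* formulas are first-order formulas with symbols for all primitive recursive functions. A $\Pi_2$ sentence has the form $\forall x\exists y\,d$ with $d$ quantifier-free.

Fix a standard primitive recursive notation system for the ordinals below $\Gamma_0$, coded so that every number is a notation. Its order is $\prec$, and $\varphi$ is the Veblen function, with $\varphi_0\xi=\omega^\xi$. The scheme $\mathrm{TI}(\alpha)$ is transfinite induction up to $\alpha$, and $\mathrm{TI}({<}\rho)$ is its union over $\alpha<\rho$.

Let $J(P,x,n)$ say that $n$ belongs to the Turing jump of $\{\langle y,m\rangle:y\prec x\land P(y,m)\}$. Write it so that $P$ occurs only in subformulas $y\prec x\land P(y,m)$. The *jump hierarchy* $Z$ is the unique relation with $Z(x,n)\leftrightarrow J(Z,x,n)$. Its *level* $x$ is $\{n:Z(x,n)\}$, and $Z_\rho$ is its restriction to levels below $\rho$. For a limit $\rho$, a set is $\Sigma^0_\rho$ when it is r.e. in $Z_\rho$.

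The theory $\mathrm{CA}_{<\rho}$, usually written $(\Pi^0_1\text{-CA})_{<\rho}$, has arithmetical comprehension and full induction. For each $\alpha<\rho$ it also has $\mathrm{TI}(\alpha)$ for sets and a jump hierarchy of length $\alpha$ above every set.

From now on $\rho$ is $\omega^\omega$ or an $\varepsilon$-number at most $\Gamma_0$. Write $\rho=\omega^\delta$, and put

$$\rho^*=\varphi_\delta0,\qquad\rho^+=\max(\rho,\varepsilon_0).$$

Thus $(\omega^\omega)^*=\varphi_\omega0$, and $\rho^*=\varphi_\rho0$ otherwise. The following published results are used.

- **(F1)** $\mathrm{CA}_{<\rho}$ and $\mathrm{PA}+\mathrm{TI}({<}\rho^*)$ have the same arithmetical theorems [7, 17]; see also [4].
- **(F2)** Every $\Pi^1_2$ theorem of $\Sigma^1_1\text{-DC}_0$ is a theorem of $\mathrm{CA}_{<\omega^\omega}$ [5]. The theory $\Sigma^1_1\text{-DC}_0$ proves arithmetical comprehension, $\Sigma^1_1$ choice and $\Sigma^1_1$ induction.
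- **(F3)** For an $\varepsilon$-number $\rho$, every $\Pi_2$ theorem of $\mathrm{PA}+\mathrm{TI}({<}\rho)$ follows over PRA from sentences $\forall x\exists s\,\neg(f(x,s+1)\prec f(x,s)\prec\alpha)$, with $f$ primitive recursive and $\alpha<\rho$ [10].
- **(F4)** Church's thesis $\mathrm{CT}_0$ is $\Pi_2$-conservative over $\mathrm{HA}+\mathrm{TI}({<}\rho)$, by the realizability translation of proofs [18, §3.2].
- **(F5)** HA and $\mathrm{ACA}_0$ prove $\mathrm{TI}({<}\varepsilon_0)$ for arithmetical formulas, with set parameters in the second case. For an $\varepsilon$-number $\rho<\Gamma_0$, $\mathrm{PA}+\mathrm{TI}(\rho)$ proves the consistency of $\mathrm{PA}+\mathrm{TI}({<}\rho)$ (Gentzen's theorems; see [17, 18]).
- **(F6)** A coherent sequent that follows classically from coherent sequents follows from them in coherent logic, the logic of $=,\top,\land,\lor,\exists$ and falsity [13, D1.5].

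## 3 The Formal Systems

A *system* is a set of judgments closed under the rules of Section 2.1. It need not be r.e.

### 3.1 Base Systems

Each primitive recursive definition is read as a closed term. Initial functions and composition become $\lambda$-terms, and recursion from $g$ and $h$ becomes $\lambda\vec x\,y.\,\mathcal R\,(g\vec x)\,(\lambda k\,r.\,h\,\vec x\,k\,r)\,y$. In this way every arithmetical formula is an RGA term.

Put $c^\prec(x)\equiv\forall y.(y\prec x\to c(y))$. For an arbitrary term $c$, and $x$ not free in $\Gamma$, the transfinite induction rule is

$$\frac{\Gamma,\ x\,\mathsf N,\ c^\prec(x)\vdash c(x)}{\Gamma\vdash c^\prec(\bar\alpha)}\quad(\mathrm{TI}_\alpha)$$

Call $A(P,x)$ *positive* if it is built by $\lor,\land,\forall,\exists$ from terms not containing $P$ and from terms $Py$, where $y$ is $x$ or is bound by one of these quantifiers. Put $I_A\equiv\mathit{fix}(\lambda P\,x.A)$, so that $I_A\,x$ converts to $A(I_A,x)$. Let $A(c,x)$ result from replacing each $Py$ by $c(y)$. For $x$ not free in $\Gamma$, least-fixed-point induction is the rule

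$$\frac{\Gamma,\ x\,\mathsf N,\ A(c,x)\vdash c(x)}{\Gamma,\ x\,\mathsf N,\ I_A\,x\vdash c(x)}\quad(\mu)$$

The *base systems* $G$, each with its ordinal $\rho$, are:

- $\mathrm{RGA}$, with $\rho=\omega^\omega$;
- $\mathrm{RGA}^\mu$, which adds $(\mu)$, with $\rho=\varphi_\omega0$;
- $\mathrm{RGA}[\rho]$, which adds $(\mathrm{TI}_\alpha)$ for all $\alpha<\rho$, where $\rho\le\Gamma_0$ is an $\varepsilon$-number.

For the rest of the paper, $G$ is a base system and $\rho$ is its ordinal.

### 3.2 Omniscience

The system $G^{\mathrm o}$ has the rules of $G$ and all instances of (O) as axioms.

A *partial structure* gives each predicate letter a disjoint extension and anti-extension, and evaluates $\neg,\lor,\forall$ by the strong Kleene rules. A sequent of first-order sentences built from predicate letters is *valid* if it preserves truth in all partial structures. An *instance* replaces each atom $P(\vec y)$ by $b_P[\vec y/\vec x]$, without capture, for arbitrary terms $b_P$.

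The system $G^{\mathrm k}$ has the rules of $G$ and all instances of valid sequents as axioms. These include (O) and the constant-domain law $\forall x.(a\lor b)\vdash a\lor\forall x.b$, for $x$ not free in $a$. Hence $G\subseteq G^{\mathrm o}\subseteq G^{\mathrm k}$.

### 3.3 Self-Grounded Systems

The *grounded evaluation* $\Downarrow^T$ of a system $T$ replaces the last two clauses of Section 2.2 by Ford's reflective clauses, with the step index omitted:

- $\mathcal Af\Downarrow^T1$ if $x\,\mathsf N\vdash_Tfx$;
- $\mathcal Af\Downarrow^T0$ if $\vdash_T\neg(f\bar n)$ for some $n$.

**Lemma 3.1 (generic completeness).** *In every system $T$, if $t\Downarrow^Tr$ then $\vdash_Tt=\bar r$.*

*Proof.* Ford's induction on evaluation [9, Appendix A] uses only closure under the rules. The first six clauses are matched by the local rules for their operators. The next three are matched by conversion, with substitutivity for the recursor's argument. The reflective clauses supply the premises of the rules introducing $\mathcal Af$ and $\neg\mathcal Af$. ∎

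**Definition 3.2.** A system $T$ is *self-grounded* if $\nvdash_T0=\bar1$ and every closed theorem $c$ satisfies $c\Downarrow^T1$.

By Lemma 3.1, the closed theorems of such a system are exactly its grounded truths. They form its *truth set*. By substitution and cut, every judgment of $T$ preserves grounded truth under closing substitutions. Inverting the clauses gives, for closed terms, the *disjunction property* (a provable disjunction has a provable disjunct) and the *witness property* (a refutable universal has a refutable numeral instance).

## 4 Core Metatheory

### 4.1 Ranked Evaluation

A *trace* is a set of triples $(t,r,\xi)$, where $t$ is a closed term, $r$ a number and $\xi$ an ordinal, called the *rank*. For each triple, $t\Downarrow r$ must be the conclusion of a clause of Section 2.2 whose premises all occur in the set with smaller ranks. A union of traces is a trace. Write $t\Downarrow_\beta r$ if some trace contains $(t,r,\xi)$ with $\xi\le\beta$.

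This notion is formalized in two metatheories.

- The constructive theory $U^{\mathrm i}$ is $\mathrm{HA}+\mathrm{CT}_0+\mathrm{TI}({<}\rho)$. Its traces are r.e. sets, given by indices.
- The classical theory $U^{\mathrm c}$ is $\Sigma^1_1\text{-DC}_0$ if $G=\mathrm{RGA}$, and $\mathrm{CA}_{<\rho}$ otherwise. Its traces are sets.

A statement is "provable for all $\beta$" if, for each fixed $\Lambda<\rho^+$, it is provable for all $\beta<\Lambda$. Three forms of induction are available in both theories.

1. Transfinite induction below $\Lambda$ holds for formulas arithmetical in given traces.
2. Numerical induction holds for statements $t\Downarrow_\beta r$ and their existential quantifications. In $\Sigma^1_1\text{-DC}_0$ these are $\Sigma^1_1$.
3. If $G\ne\mathrm{RGA}$, transfinite induction below $\Lambda$ holds for all first-order formulas built from $\Downarrow_\beta$ with $\beta<\Lambda$. In $U^{\mathrm i}$ these are arithmetical. In $\mathrm{CA}_{<\rho}$ they are arithmetical in the largest trace with ranks below $\Lambda$, which exists by arithmetical recursion along $\Lambda$.

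**Lemma 4.1 (traces).** *Both metatheories prove the following for all $\beta$.*

- **(E1)** *If $t\Downarrow_\beta r$, then some clause with this conclusion has all its premises true at rank $\beta$.*
- **(E2)** *If all premises of a clause hold at rank $\beta$, its conclusion holds at rank $\beta+1$.*
- **(E3)** *If $t\Downarrow_\beta r$, then $t$ has no other value, and $t\,\vec u$ has no value for nonempty $\vec u$.*
- **(E4)** *If $a\Downarrow_\beta n$, $\ b\Downarrow_\beta n$ and $p[a]\Downarrow_\beta r$, then $p[b]\Downarrow_{\beta+1+\beta}r$.*
- **(E5)** *For each arithmetical term or quantifier-free formula, every numeral instance has its standard value at some finite rank.*

*Proof.* (E1) is immediate. For (E2), take the union of traces for the premises and add one triple. The infinitary clause needs a sequence of traces. It is supplied by $\mathrm{CT}_0$, by $\Sigma^1_1$ choice, or by the largest trace.

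For (E3), put the competing evaluations into one trace and prove both claims by induction on the rank of $(t,r,\xi)$. The shape of $t$ determines which clauses can apply. Two applicable clauses with different results give different values to a common premise term, against the induction hypothesis. For a recursor, the hypothesis is first applied to its numerical argument, so that both clauses select the same branch.

For the second claim, suppose $t$ is evaluated through a contractum $t'$. Then a value for $t\,\vec u$ requires one for $t'\,\vec u$, which the induction hypothesis excludes. In the other cases no clause applies to $t\,\vec u$.

For (E4), let the trace $D$ contain all three evaluations. Let $q$ range over terms with at most the variable $z$ free, and put

$$D'=D\cup\{(q[b],s,\beta+1+\xi):(q[a],s,\xi)\in D,\ \xi\le\beta\}.$$

This set is arithmetical in $D$, and r.e. if $D$ is. To see that it is a trace, consider a new triple.

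- If $q$ is $z$, then $s=n$ by (E3). The premises of $b\Downarrow n$ lie in $D$ with ranks below $\beta$.
- If $q$ is $z$ applied to at least one argument, (E3) excludes the triple.
- Otherwise the head of $q$ is not $z$. The clause supporting $q[a]$ has premise terms $q_i[a]$, and the same clause supports $q[b]$ from the terms $q_i[b]$. These lie in $D'$ with smaller ranks. In the $\lambda$ case, contraction commutes with substituting the closed terms $a$ and $b$.

For (E5), $\bar n\Downarrow_nn$ is clear. Proceed along the definition of each function symbol, using numerical induction for primitive recursion. Nested terms are handled by (E4), which keeps finite ranks finite, and connectives by (E2). ∎

### 4.2 Soundness with Bounds

A *bound* for $\mathrm{RGA}$ or $\mathrm{RGA}[\rho]$ is a function $F(\beta)=\beta\cdot\omega^\gamma$ with $1\le\gamma<\rho$. A *bound* for $\mathrm{RGA}^\mu$ is a function $F(\beta)=\varphi_k(\beta+1)$ with $1\le k<\omega$. Bounds are monotone, dominate $\beta\cdot\omega$, and map $\rho^+$ into itself. A composition of bounds is dominated by a bound.

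**Theorem 4.2 (bounded soundness).** *If $G^{\mathrm k}$ derives $\Gamma\vdash c$, there is a bound $F$ such that $U^{\mathrm c}$ proves, for all $\beta\ge\omega$ and all closing substitutions $\sigma$:*

$$\text{if }h\sigma\Downarrow_\beta1\text{ for every }h\in\Gamma,\text{ then }c\sigma\Downarrow_{F(\beta)}1.$$

*If $G$ derives the judgment, the same holds with $U^{\mathrm i}$.*

*Proof.* By external induction on the derivation. Let $F$ be a common bound for the premises, and suppress $\sigma$. Every case but the last is intuitionistic.

*Structural rules.* Hypothesis and weakening are immediate. Cut composes bounds, and substitution changes $\sigma$.

*Local rules.* It suffices to show that premises true at a rank $\beta\ge\omega$ give a conclusion true at rank $\beta\cdot\omega$.

- The rules $a,\neg a\Rightarrow c$ and $\bot\,\mathsf N\Rightarrow c$ are vacuous, by (E1) and (E3).
- Substitutivity is (E4), after inverting the equation.
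- In the two quantifier rules, $a$ has a value $n$, and (E4) passes between $fa$ and $f\bar n$. The quantifier clauses do the rest.
- In unfolding, $m$ has a value $n$ and $h\,m\,(\mathcal Rghm)$ has a value $r$. By (E4), $h\,\bar n\,(\mathcal Rgh\,\bar n)$ has value $r$. By (E2), so does $\mathcal Rgh(\mathbf Sm)$.
- A head step remains one under $\sigma$. The redex is evaluated through its contractum and in no other way, so (E1) and (E2) give the conversion rules.
- Every other local rule follows by inverting its premises with (E1), comparing values with (E3), and building its conclusion with (E2).

Each case uses (E2) and (E4) finitely often, so the rank stays below $\beta\cdot\omega$.

*Case analysis and the discharging quantifier rules.* A true disjunction has a true disjunct, and a false universal has a false numeral instance, by (E1). Apply the induction hypothesis to the corresponding premise. For universal introduction, the premise gives $f\bar n\Downarrow_{F(\beta)}1$ for every $n$, since $\bar n\,\mathsf N$ is true at a finite rank. Then use (E2).

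*The induction rules.* According to the form of $F$, define

$$\theta(\xi)=\beta\cdot\omega^{(1+\gamma)(1+\xi)}\qquad\text{or}\qquad\theta(\xi)=\varphi_{k+1}(\beta+1+\xi).$$

Then $\theta$ is increasing, $\theta(0)\ge F(\beta)$, and

$$F(\theta(\xi)\cdot\omega)\le\theta(\xi+1).\tag{1}$$

For ordinary induction, numerical induction and (1) give $c(\bar n)\Downarrow_{\theta(n)}1$ for all $n$. The term $a$ has a value, so (E4) gives $c(a)$ at rank $\theta(\omega)\cdot\omega$.

For $(\mathrm{TI}_\alpha)$, prove $c(\bar\xi)\Downarrow_{\theta(\xi+1)}1$ by induction on $\xi<\alpha$. The earlier instances hold at rank $\theta(\xi)$. By (E5) and (E2), $c^\prec(\bar\xi)$ holds at rank $\theta(\xi)\cdot\omega$, and (1) completes the step. In the same way $c^\prec(\bar\alpha)$ holds at rank $\theta(\alpha)\cdot\omega$.

For $(\mu)$, suppose first that $x$ is replaced by a numeral. Fix a trace $D$ giving $I_A\,x$ the value 1 at rank at most $\beta$. Prove by induction on $\xi\le\beta$, for all $m$:

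$$(I_A\bar m,1,\xi)\in D\quad\text{implies}\quad c(\bar m)\Downarrow_{\theta(\xi+1)}1.$$

Given such a triple, $D$ makes $A(I_A,\bar m)$ true at a rank below $\xi$. Now use induction on the construction of $A$. Whenever $D$ makes a numeral instance of a component $A'(I_A)$ true below rank $\xi$, the same instance of $A'(c)$ is true at rank $\theta(\xi)+j$, for a finite $j$ depending only on $A'$. For components without $P$ this holds because $\beta\le\theta(\xi)$. For $Py$ it is the hypothesis on $\xi$. The other cases follow by inversion in $D$ and (E2).

Thus $A(c,\bar m)$ is true at rank $\theta(\xi)\cdot\omega$, and (1) completes the step. The conclusion holds at rank $\theta(\beta+1)$. A general replacement for $x$ costs one use of (E4) before this argument and one after.

The resulting ranks are dominated by bounds. For the first form, $\rho$ is closed under sums and products. For the second, $\theta(\beta+1)\cdot\omega\le\varphi_{k+2}(\beta+1)$. When $G=\mathrm{RGA}$, only ordinary induction occurs, so the third form of induction in Section 4.1 is not needed.

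*Valid sequents.* Declare $P(\vec n)$ true or false when the closed term replacing it has value 1 or 0 at rank $\beta$. By (E3) this is a partial structure on the natural numbers. Induction on formulas gives two facts:

- If the instance of a formula has value 1 or 0 at rank $\beta$, the formula is true or false accordingly, by (E1).
- If a formula is true or false, its instance has the corresponding value at rank $\beta+j$, for a finite $j$ depending only on the formula, by (E2).

By Gödel's completeness theorem, validity of the sequent is a theorem of classical first-order logic about disjoint extensions and anti-extensions. So $U^{\mathrm c}$ can apply it to this structure. ∎

### 4.3 Why Traces Are Needed

Upper bounds for related truth theories interpret truth by the stages below $\omega^\omega$ of Kripke's construction [6, 11]. Those stages do not suffice even for RGA. Formulas are terms, so substitutivity can graft one infinite evaluation onto the leaves of another.

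**Proposition 4.3.** *RGA has a closed theorem that is true at no rank below $\omega^\omega$.*

*Proof.* Put

$$Q\equiv\lambda f\,v.\ \forall n.\ \mathcal R\,v\,(\lambda k\,r.\,fr)\,n,$$
$$W\equiv\mathit{fix}\bigl(\lambda W\,m\,v.\ (m=0\land v)\lor\exists k.(m=\mathbf Sk\land Q\,(Wk)\,v)\bigr).$$

Assume $f\bar1$, and let $t(n)\equiv\mathcal R\,\bar1\,(\lambda k\,r.\,fr)\,n$. Conversion gives $t(0)$. From $t(n)$ follows $\bar1=t(n)$, so substitutivity gives $f\,t(n)$ and unfolding gives $t(\mathbf Sn)$. Hence $f\bar1\vdash Qf\bar1$. A second induction gives $\vdash\forall m.\,W\,m\,\bar1$.

Let $|v|$ be the least rank at which $v$ is true, or $\infty$ if there is none. Then $|W\bar m\,v|\ge|v|+\omega^m$ for all closed $v$. This is clear for $m=0$. At $m+1$, the evaluation must pass through every $t_n\equiv\mathcal R\,v\,(\lambda k\,r.\,W\bar m\,r)\,\bar n$. Here $|t_0|\ge|v|$ and $|t_{n+1}|\ge|W\bar m\,t_n|\ge|t_n|+\omega^m$, which gives the claim. So the theorem has rank at least $\omega^\omega$. ∎

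A trace need contain only the evaluations that one derivation uses. It can therefore have a rank beyond the length of any jump hierarchy that the metatheory proves to exist.

### 4.4 Truth and Provability in the Base Systems

Given a system $T$, let *witnessed evaluation* $\Downarrow^{\mathrm w}$ be defined like $\omega$-evaluation, except that the clause for $\mathcal Af\Downarrow1$ also requires $\vdash_T\mathcal Af$. It is contained in $\omega$-evaluation. Induction with Lemma 3.1 shows that $t\Downarrow^{\mathrm w}r$ implies $t\Downarrow^Tr$, and hence $\vdash_Tt=\bar r$.

Call a judgment of $T$ *good* if it preserves witnessed truth under every closing substitution.

**Lemma 4.4.** *If $T$ is closed under the rules of $G$, then so is its set of good judgments.*

*Proof.* Repeat Lemma 4.1 and Theorem 4.2 in ordinary mathematics, dropping the bounds and using induction on witnessed evaluations in place of ranks. The only new obligation is that a universal must be provable whenever the argument makes it true. This happens in four places.

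In (E4), $\vdash a=b$ holds, so substitutivity carries provability from $\mathcal A\,q[a]$ to $\mathcal A\,q[b]$.

In the other three places, the closed instances of the side hypotheses $\Gamma$ are witnessed-true and hence provable. They can therefore be cut from the rule's conclusion, which belongs to $T$.

- For universal introduction, the result is the required theorem.
- For $(\mathrm{TI}_\alpha)$, it yields $\vdash c^\prec(\bar\xi)$ for each $\xi\le\alpha$.
- For $(\mu)$, it yields $x\,\mathsf N,I_A\,x\vdash c(x)$. By positivity, $A'(I_A)\vdash A'(c)$ for each numeral instance of a component $A'$. Whenever the argument needs $A'(c)$, the term $A'(I_A)$ is witnessed-true and so provable. ∎

**Theorem 4.5 (computable truth).** *Every base system is self-grounded and has an r.e. truth set. Moreover $G^{\mathrm k}$ is $\omega$-sound: its judgments preserve $\omega$-truth under closing substitutions.*

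*Proof.* Apply Lemma 4.4 with $T=G$. Every closed theorem is witnessed-true, hence grounded-true and $\omega$-true. In particular $0=\bar1$ is not a theorem. The rules are effective, so the theorems are r.e.

For $\omega$-soundness, run the same argument without the provability condition, and include the last case of Theorem 4.2. ∎

## 5 Deductive Power

In this section, numerical variables carry the hypotheses $x\,\mathsf N$ without mention.

### 5.1 Internal Arithmetic

**Lemma 5.1.**

1. *RGA decides every quantifier-free arithmetical formula and derives every quantifier-free theorem of PRA.*
2. *The $\Pi_2$ theorems of any system are closed under classical consequence over PRA.*
3. *Suppose a system contains (O) and derives $(P\,x\,n)\,\mathsf B$ for a closed term $P$. Then it decides all formulas arithmetical in $P$, proves induction for them, and is closed under classical first-order reasoning with them.*

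*Proof.* (1) Each function symbol is provably total and satisfies its defining equations, by induction on its definition. Initial functions and composition need only conversion. For recursion, put $t(y)\equiv\mathcal R\,(g\vec x)\,(\lambda k\,r.\,h\,\vec x\,k\,r)\,y$. Conversion gives $t(0)=g\vec x$. Under the hypothesis $t(y)\,\mathsf N$, totality of $h$, conversion and unfolding give $t(\mathbf Sy)=h\,\vec x\,y\,t(y)$. Induction then gives $t(y)\,\mathsf N$ and both equations.

Equations between typed terms are decided, so quantifier-free formulas are too. Excluded middle, explosion and the disjunction rules give classical propositional logic for them. The equality, successor, substitution and induction rules of PRA follow from RGA's.

(2) By (1), every matrix can be replaced by an equation, so a $\Pi_2$ sentence becomes a coherent sequent. Each quantifier-free theorem of PRA is equivalent to finitely many clauses, in which a conjunction of equations entails a disjunction of equations. These are coherent and derivable by (1). The rules of coherent logic are derived rules, with $0=\bar1$ as falsity. Apply (F6).

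(3) Decidedness follows by induction on formulas, with (O) at quantifiers. Excluded middle, explosion, and the rules for $\lor$, $\forall$ and $=$ form a complete classical calculus. Typing hypotheses on spare variables are removed by substituting $0$. An induction axiom follows from the induction rule by discharging its decided antecedents. ∎

### 5.2 Transfinite Induction

The facts about notations used below are theorems of PRA, with primitive recursive witnesses. They are available by Lemma 5.1(1).

**Lemma 5.2.** *The rule $(\mathrm{TI}_\alpha)$ is derivable from the rules of $G$ for every $\alpha<\rho$.*

*Proof.* There is nothing to prove for $\mathrm{RGA}[\rho]$.

For RGA, assume the premise of the rule. By external induction on $k$, derive

$$\Gamma,\ c^\prec(x)\vdash c^\prec(x+\omega^k).$$

For $k=0$ this follows from the premise. Given the claim for $k$, substitution and induction on $n$ give $c^\prec(x+\omega^k\cdot n)$. Every $y\prec x+\omega^{k+1}$ lies below some $x+\omega^k\cdot n$, which gives the claim for $k+1$. Finally take $x=0$ and $\omega^k\ge\alpha$.

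For $\mathrm{RGA}^\mu$, let $\mathit{Acc}$ be $I_A$ for $A\equiv\forall y.(y\prec x\to Py)$. Conversion makes $\mathit{Acc}\,x$ interderivable with $\forall y.(y\prec x\to\mathit{Acc}\,y)$. From the premise of $(\mathrm{TI}_\alpha)$, rule $(\mu)$ gives $\Gamma,\mathit{Acc}\,x\vdash c(x)$. So it suffices to derive $\mathit{Acc}(\varphi_k0)$ for each $k$.

First, $\mathit{Acc}\,u,\mathit{Acc}\,x\vdash\mathit{Acc}(u+x)$, by $(\mu)$ on $x$. Indeed, each $z\prec u+x$ lies below $u$ or equals $u+y$ for some $y\prec x$.

Next, $\mathit{Acc}\,x\vdash\mathit{Acc}(\varphi_kx)$, by external induction on $k$. Put $g_0(u)=u+u+1$, and $g_k(u)=\varphi_{k-1}(u+1)$ for $k>0$. Accessibility is preserved by $g_k$, by closure under addition and the external hypothesis.

To apply $(\mu)$, assume $\mathit{Acc}(\varphi_ky)$ for all $y\prec x$, and let $z\prec\varphi_kx$. Then $z\prec g_k^n(u)$ for some $n$, where $u$ is $0$ or $\varphi_ky$ with $y\prec x$. Induction on $n$ makes $g_k^n(u)$ accessible, and so $z$ is accessible. Hence $\mathit{Acc}(\varphi_kx)$. ∎

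**Theorem 5.3 (strength of the base systems).** *Every $\Pi_2$ theorem of $G$ is a theorem of $\mathrm{PA}+\mathrm{TI}({<}\rho)$. If $G\ne\mathrm{RGA}$, the converse holds for $\Pi_2$ sentences.*

*Proof.* Suppose $G$ proves $\forall x\exists y\,d$. By Theorem 4.2, $U^{\mathrm i}$ proves that this term has value 1 at a fixed rank. Inversion gives, for each $n$, an $m$ such that $d(\bar n,\bar m)$ has value 1. Then $d(n,m)$ holds by (E5) and (E3). Apply (F4).

For the converse, (F3) and Lemma 5.1(2) reduce the task to deriving

$$e\equiv\exists s.\neg\bigl(f(x,s+1)\prec f(x,s)\prec\bar\alpha\bigr).$$

Put $c(z)\equiv\forall s.(f(x,s)=z\to e)$. Assume $c^\prec(z)$ and $f(x,s)=z$. Either $s$ witnesses $e$, or $f(x,s+1)\prec z$ and the assumption gives $e$. Lemma 5.2 now gives $c^\prec(\bar\alpha)$. This yields $e$ if $f(x,0)\prec\bar\alpha$, and otherwise $s=0$ is a witness. ∎

For RGA the bounding theory is PA, and this bound is not claimed to be sharp.

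### 5.3 The Jump Hierarchy as a Program

Unrestricted recursion defines the jump hierarchy directly:

$$H\equiv\mathit{fix}\bigl(\lambda P\,x\,n.\ J(P,x,n)\bigr).$$

**Lemma 5.4.** *For each $\alpha<\rho$, the system $G^{\mathrm o}$ derives $x\prec\bar\alpha\vdash(H\,x\,n)\,\mathsf B$.*

*Proof.* Put $c(x)\equiv\forall n.(H\,x\,n)\,\mathsf B$ and assume $c^\prec(x)$. Each subformula $y\prec x\land H\,y\,m$ of $J(H,x,n)$ is then decided. If $y\prec x$, both conjuncts are decided. If not, the conjunction is refutable whatever $H\,y\,m$ does.

Decidedness propagates through the connectives of $J$, and by (O) through its quantifiers. Since $H\,x\,n$ converts to $J(H,x,n)$, this gives $c(x)$. Apply Lemma 5.2. ∎

**Lemma 5.5.** *Every arithmetical theorem of $\mathrm{CA}_{<\rho}$ is a theorem of $G^{\mathrm o}$.*

*Proof.* A given proof uses hierarchies and transfinite induction only up to some infinite $\alpha_0<\rho$. Put $\alpha=\alpha_0\cdot\omega$, which is below $\rho$, and put $P\equiv\lambda x\,n.\,(x\prec\bar\alpha\land H\,x\,n)$. By Lemma 5.4, $P$ is decided everywhere, so Lemma 5.1(3) applies. Lemma 5.2 and discharge give $\mathrm{TI}(\alpha)$ for all formulas arithmetical in $P$.

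For $x\prec\bar\alpha$, the formulas $y\prec x\land P\,y\,m$ and $y\prec x\land H\,y\,m$ are decided and equivalent. By induction on $J$, so are $J(P,x,n)$ and $J(H,x,n)$. Thus $G^{\mathrm o}$ proves that $P$ is the jump hierarchy of length $\alpha$.

The rest is the standard interpretation, carried out in classical arithmetic with the predicate $P$. Interpret sets as those computable from a level of $P$. Arithmetical comprehension, full induction and $\mathrm{TI}(\alpha_0)$ hold. If a set is computable from level $\xi$, effective transfinite recursion computes its hierarchy of length $\alpha_0$ from level $\xi+\alpha_0+1$, which lies below $\alpha$. The interpretation leaves arithmetical sentences unchanged. ∎

### 5.4 The Exact Strength

**Theorem 5.6 (strength of omniscience).** *For an arithmetical sentence $\phi$, the following are equivalent:*

1. *$G^{\mathrm o}$ proves $\phi$;*
2. *$G^{\mathrm k}$ proves $\phi$;*
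3. *$\mathrm{PA}+\mathrm{TI}({<}\rho^*)$ proves $\phi$.*

*Proof.* Inclusion gives (1)⇒(2), and (3)⇒(1) follows from (F1) and Lemma 5.5.

Assume (2). By Theorem 4.2, $U^{\mathrm c}$ proves $\phi\Downarrow_\beta1$ for a fixed $\beta<\rho^+$. For each arithmetical formula, $U^{\mathrm c}$ proves that numeral instances with value 1 at rank $\beta$ hold and those with value 0 fail. This is an induction on the formula, using (E5) and (E3) for atoms and (E1) otherwise. So $U^{\mathrm c}$ proves $\phi$. Hence $\mathrm{CA}_{<\rho}$ does, by (F2) when $G=\mathrm{RGA}$. Now (F1) gives (3). ∎

**Corollary 5.7 (omniscience and leastness).** *The systems $\mathrm{RGA}^{\mathrm o}$, $\mathrm{RGA}^{\mathrm k}$ and $\mathrm{RGA}^\mu$ have the same $\Pi_2$ theorems.*

*Proof.* By Theorems 5.3 and 5.6, each has those of $\mathrm{PA}+\mathrm{TI}({<}\varphi_\omega0)$. ∎

Let $\mathrm{Con}(G)$ be the usual arithmetical $\Pi_1$ sentence saying that no number codes a $G$-derivation of $\vdash0=\bar1$.

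**Corollary 5.8 (consistency and the threshold).**

1. *If $\rho<\Gamma_0$, then $G^{\mathrm o}$ proves $\mathrm{Con}(G)$ and is not $\Pi_1$-conservative over $G$.*
2. *The self-grounded, $\omega$-sound system $\mathrm{RGA}^\mu$ proves $\mathrm{Con}(\mathrm{RGA})$.*
3. *If $\rho=\Gamma_0$, then $G^{\mathrm k}$ is $\Pi_2$-conservative over $G$.*

*Proof.* (1) Here $\rho^+<\rho^*$. By (F5) and Theorem 5.6, $G^{\mathrm o}$ proves the consistency of $\mathrm{PA}+\mathrm{TI}({<}\rho)$. By Theorem 5.3 and Gödel's second theorem, $G$ does not.

The proof of Theorem 4.2, followed by realizability, turns a $G$-derivation of $\vdash0=\bar1$ into a contradiction in $\mathrm{HA}+\mathrm{TI}({<}\rho)$. Both steps are rule-by-rule primitive recursive transformations whose correctness PRA verifies. So the consistency statement just proved implies $\mathrm{Con}(G)$.

(2) Combine (1) with Corollary 5.7.

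(3) Since $\varphi_{\Gamma_0}0=\Gamma_0$, Theorems 5.3 and 5.6 give the same theory. ∎

## 6 Limits: The Least Completion

### 6.1 The Construction

For a set $X$ of closed terms, let $G^{\mathrm o}+X$ consist of the judgments derivable in $G^{\mathrm o}$ with finitely many extra hypotheses from $X$. It is closed under the rules of $G$, because closed hypotheses affect neither substitution nor eigenvariable conditions.

Let $X_\infty$ be the least set $X$ with the following property:

> $(\ast)$ If $\forall x.b$ is closed, and $G^{\mathrm o}+X$ proves $(\forall x.b)\,\mathsf B$ and every $b[\bar n/x]$, then $\forall x.b\in X$.

Put $G^\infty=G^{\mathrm o}+X_\infty$. This system applies the $\omega$-rule only to universals already proved decided.

**Theorem 6.1 (the least completion).** *The system $G^\infty$ is self-grounded, and its closed theorems are $\omega$-true. Every completion of $G^{\mathrm o}$ contains it.*

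*Proof.* Use witnessed evaluation for $T=G^\infty$. First, (O) is good. Suppose a closed term $\forall x.(b\,\mathsf B)$ is witnessed-true. It is then provable, so $(\forall x.b)\,\mathsf B$ is provable. Also each $b[\bar n/x]$ has witnessed value 0 or 1.

If some instance has value 0, so does $\forall x.b$. Otherwise all instances are provable, so $(\ast)$ makes $\forall x.b$ provable, and it has witnessed value 1. In both cases $(\forall x.b)\,\mathsf B$ is witnessed-true. By Lemma 4.4, all judgments of $G^{\mathrm o}$ are good.

Next, every member $\forall x.b$ of $X_\infty$ is witnessed-true, by induction on its generation. Its instances follow in $G^{\mathrm o}$ from earlier members, so they are witnessed-true, and it is itself provable. Hence every closed theorem of $G^\infty$ is witnessed-true, which gives the first sentence of the theorem.

Finally, let $T$ be a completion. Suppose it proves a closed $(\forall x.b)\,\mathsf B$ and every instance of $b$. By the disjunction property it proves or refutes $\forall x.b$. The witness property and consistency exclude a refutation. So the truth set of $T$ satisfies $(\ast)$ and contains $X_\infty$. ∎

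### 6.2 The Complexity of Truth

**Theorem 6.2 (the cost of omniscience).** *The truth set of every completion of $G^{\mathrm o}$ is $\Sigma^0_\rho$-hard under many-one reductions. The truth set of $G^\infty$ is $\Sigma^0_\rho$-complete.*

*Proof. Hardness.* Let $E$ be r.e. in $Z_\rho$. A successful enumeration consults only finitely many levels, and $\rho$ is a limit. That $e$ is enumerated using only levels below $x$ is uniformly r.e. in those levels. So there is a primitive recursive $f$ with

$$e\in E\iff\exists x\prec\rho\ \ Z(x,f(e,x)).$$

Put $s_e\equiv\exists x.\,(x\prec\bar\rho\land H\,x\,f(\bar e,x))$, omitting the first conjunct if $\rho=\Gamma_0$.

By transfinite induction on $x$, the $\omega$-value of $H\,\bar x\,\bar n$ is the truth value of $Z(x,n)$. By Lemma 5.4, every numeral instance of the matrix of $s_e$ is provably decided in $G^{\mathrm o}$. By Theorem 6.1 and the disjunction property, $G^\infty$ proves the true instances and refutes the false ones. Every completion $T$ therefore does the same. Existential introduction, the witness property and consistency now give $\vdash_Ts_e$ exactly when $e\in E$.

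*Membership.* Let $\mathcal M$ be the family of sets computable from a single level of $Z_\rho$. It is an $\omega$-model of $\mathrm{CA}_{<\rho}$. Let $C$ be the set of closed terms that have value 1, at a rank below $\rho^+$, in some trace belonging to $\mathcal M$. This set has three properties.

- Its members are $\omega$-true.
- It is r.e. in $Z_\rho$. Search for a level and an index. Whether that index computes a suitable trace from that level is an arithmetical question of fixed complexity about the level. It is answered uniformly by finitely many further jumps.
- It is closed under $G^{\mathrm o}$-derivability from closed hypotheses. The assertion in Theorem 4.2 is $\Pi^1_2$: for all traces for the hypotheses, there is a trace for the conclusion. It is provable in $\mathrm{CA}_{<\rho}$, by (F2) when $G=\mathrm{RGA}$, and so it holds in $\mathcal M$.

Let $Y$ be the least set that contains each $d\in C$ for which $G^{\mathrm o}+Y$ proves $d\,\mathsf B$. This is a finitary closure condition, so $G^{\mathrm o}+Y$ is r.e. in $Z_\rho$. Since $Y\subseteq C$, all its closed theorems lie in $C$. It remains to show that $G^{\mathrm o}+Y=G^\infty$.

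First, $Y$ satisfies $(\ast)$. Suppose $G^{\mathrm o}+Y$ proves $d\,\mathsf B$ and all instances of the closed universal $d$. A trace in $\mathcal M$ for $d\,\mathsf B$ gives $d$ the value 1 or 0. The value 0 is impossible, since every instance is $\omega$-true. So $d\in C$, and hence $d\in Y$. Therefore $X_\infty\subseteq Y$.

Conversely, each $d\in Y$ is a theorem of $G^\infty$, by induction on the generation of $Y$. The induction hypothesis gives $\vdash d\,\mathsf B$ in $G^\infty$, so $d$ or $\neg d$ is a theorem. Since $d$ is $\omega$-true, $\neg d$ is not. ∎

**Corollary 6.3.** *No self-grounded system containing (O) has an arithmetical truth set. In particular, $\mathrm{RGA}^{\mathrm o}$ is an r.e., $\omega$-sound extension of RGA that is complete but not sound for its own grounded semantics.*

*Proof.* Every system containing (O) contains $\mathrm{RGA}^{\mathrm o}$. Apply Theorem 6.2, Theorem 4.5 and Lemma 3.1. ∎

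## 7 Related Work

### 7.1 Theories of Truth

The closest precedent for Theorem 5.6 is Halbach and Horsten's analysis of partial Kripke–Feferman truth, PKF [11]. Its arithmetical strength is that of ramified analysis below $\omega^\omega$, and so equals that of $\mathrm{RGA}^{\mathrm o}$. The lower bound in Section 5 follows their method of proving a hierarchy decided by induction along each $\omega^k$. Their upper bound rests on Cantini's interpretation by stages [6], which Proposition 4.3 rules out here. The use of $\Sigma^1_1$ predicates for positive fixed points goes back to Aczel. The ranked form used here also accommodates explosion and substitutivity.

Fischer, Nicolai and Dopico strengthen nonclassical truth by adding a conditional [8]. The systems here keep RGA's language unchanged.

### 7.2 Positive Induction

Jäger and Strahm obtain the ordinal $\varphi_\omega0$ for classical fixed points with positive induction, and for applicative theories with a nonconstructive minimum operator [12]. Intuitionistic strictly positive fixed points are conservative over Heyting arithmetic, by work of Buchholz, Rüede–Strahm and Arai [2]. Together these results anticipate the contrast between RGA and $\mathrm{RGA}^{\mathrm o}$.

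Probst [16] and Afshari and Rathjen [1] show that classical least fixed points, with both forms of induction restricted to positive formulas, still have strength $\varphi_\omega0$. The omniscient extension of $\mathrm{RGA}^\mu$ is stronger, although its logic is partial. Its explosion rule makes truth and falsity exclusive at every level of $H$, a fact that would need an induction on a negative formula in those theories.

Arai treats negative induction formulas too [3], and the accessibility argument of Lemma 5.2 is a version of one given there. His ordinal measures provable accessibility, whereas Theorem 5.6 measures arithmetical theorems.

### 7.3 Grounded Semantics

RGA, its reflective semantics, Lemma 3.1 and witnessed evaluation are due to Ford [9]. Witnessed evaluation is a relative of Kleene's slash [14]. Section 4.4 extends Ford's argument to the new induction rules. The least completions of Section 6, and their exact complexity, appear to be new.

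## 8 Conclusion

Allowing decidedness to pass through RGA's quantifier raises the system's arithmetical strength to $\varphi_\omega0$. Keeping truth equal to provability then takes exactly $\omega^\omega$ Turing jumps. For $\Pi_2$ statements, which include the termination statements of ordinary programs, this cost can be avoided: least-fixed-point induction proves the same ones with an r.e. truth set. Omniscience strengthens that system in turn, and along the transfinite induction hierarchy it first stops adding $\Pi_2$ theorems at $\Gamma_0$.

Two questions are left open. One is whether $G^{\mathrm k}$ also has a least completion. The other is whether $G^{\mathrm o}$ and $G^{\mathrm k}$ agree on all closed theorems, as they do on arithmetical ones.
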